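# Steering evidence by conditional updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

The updating strategy of Kulasekere, Premaratne, Dewasurendra, Shyu and Bauer replaces a belief function by a convex combination of itself and one of its Fagin–Halpern conditionals. We ask where a freely chosen sequence of such updates can lead, assuming that every singleton initially has positive mass. The answer changes abruptly between three and four singletons. With three, the product of the plausibility-to-belief ratios of the singletons never increases, and this is the only obstruction to approaching a target with positive singleton masses and no mass on the whole frame. With $n\ge4$ singletons, every non-Bayesian belief function can be brought arbitrarily close to every target with no mass on the whole frame. Neither integrity based nor proportional inertia based weights prevent this. For $n\ge4$, one sequence can even bring any finite number of nodes arbitrarily close to individually prescribed targets, provided that the nodes hold distinct probabilities or have pairwise disjoint uncertainty intervals for some proposition. The targets may be arbitrary probabilities on a common set of $n-1$ singletons, or arbitrary belief functions on a common set of $n-2$ singletons, except that Bayesian nodes remain Bayesian. For two nodes, the hypothesis is also necessary.

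*Keywords:* Dempster–Shafer theory; Updating evidence; Fagin–Halpern conditionals; Reachability; Polarization

## 1. Introduction

Dempster–Shafer (DS) theory [1] allows a decision node to record both what its evidence supports and what it leaves undecided. When such a node is told that a proposition $A$ has occurred, it may wish to move toward $A$ without discarding what it knows. Kulasekere et al. [2] proposed the strategy

$$m_A=\alpha\,m+(1-\alpha)\,m(\cdot|A), \tag{1}$$

where $m(\cdot|A)$ is the Fagin–Halpern conditional [3–5]. They also proposed choices of $\alpha$ that respect the integrity and the inertia of the available evidence.

Consider now a network in which one source broadcasts reports to several nodes. The source names only a proposition and a weight, and each node computes (1) from its own knowledge base. How much power does this give the source? Can it impose a belief function of its choice on a node? Can it impose different ones on different nodes, although all of them hear the same reports?

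To our knowledge, these questions have not been considered. Repeated updating by a single proposition is analyzed in [2], where non-commutativity is left as an issue for further study. The focal elements that one update can create are characterized in [6,7], and conditions for consensus under a related update equation are given in [8]. It is known that iterated conditioning loses information [4,9] and that conditioning can dilate uncertainty intervals [10,11]. These results do not determine which belief functions can be reached. For probabilities, (1) is the conservative updating rule axiomatized by Kovach [12]. Shared evidence can increase disagreement even under Bayes' rule [13]. However, Bayes' rule with common likelihoods conserves the ratios $P(i)Q(j)/(P(j)Q(i))$, so it cannot drive two positive priors $P,Q$ toward certainty of different singletons.

In this paper, we take all initial singleton masses to be positive and first treat one node. We find a quantity conserved by propositions with two singletons and show that it determines what they can achieve (Theorem 6). On frames with at least four singletons, larger propositions break this law, and a non-Bayesian node can approach any target with no mass on the whole frame (Theorems 8 and 9). We then show that, on such frames, nodes with pairwise disjoint uncertainty intervals for some proposition can be steered independently on all but one or two singletons (Theorem 12). In the language of control theory, this is a result on ensemble controllability [14].

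## 2. Preliminaries

Let $\Theta=\{1,\dots,n\}$, $n\ge2$. A *mass assignment* $m$ gives nonnegative masses, with total $W>0$, to the nonempty subsets of $\Theta$. It is a *basic belief assignment* (BBA) if $W=1$. Sets of positive mass are *focal*, and $\delta_A$ is the BBA with the single focal element $A$. Whatever the value of $W$, we write

$$\mathrm{Bel}(B)=\sum_{X\subseteq B}m(X),\qquad \mathrm{Pl}(B)=\sum_{X\cap B\ne\emptyset}m(X).$$

The *uncertainty interval* of $B$ is $[\mathrm{Bel}(B),\mathrm{Pl}(B)]$, and that of $\{i\}$ is denoted by $[l_i,u_i]$. When a mass assignment is said to lie in a set of BBAs, its normalization is meant.

**Definition 1.** A mass assignment is *positive* if all $l_i>0$, *covering* if all $u_i>0$, and *Bayesian* if all its focal elements are singletons. The set of BBAs whose focal elements have at most $k$ singletons is $\mathcal M_k$.

**Theorem 2** [2–5]. *If $\mathrm{Bel}(A)>0$, there is a BBA $m(\cdot|A)$, with focal elements contained in $A$, such that for $\emptyset\ne B\subsetneq A$*

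$$\mathrm{Bel}(B|A)=\frac{\mathrm{Bel}(B)}{\mathrm{Bel}(B)+\mathrm{Pl}(A-B)},\qquad \mathrm{Pl}(B|A)=\frac{\mathrm{Pl}(B)}{\mathrm{Pl}(B)+\mathrm{Bel}(A-B)}. \tag{2}$$

*It satisfies $m(A|A)\ge m(A)/\mathrm{Bel}(A)$* [2, Lemma 12].

It is convenient to postpone the normalization in (1).

**Definition 3** (*Update*). For $A\neq\emptyset$ and $t\ge0$, the *update* $(A,t)$ replaces a positive mass assignment $m$ by $m+t\,m(\cdot|A)$.

This is (1) with $\alpha=W/(W+t)$. Nodes with equal totals that receive the same update therefore use the same $\alpha$, and their totals remain equal. We record four consequences of (2).

**(P1)** For $\emptyset\ne B\subsetneq A$, the update $(A,t)$ multiplies both $\mathrm{Bel}(B)$ and $\mathrm{Pl}(A-B)$ by

$$1+\frac{t}{\mathrm{Bel}(B)+\mathrm{Pl}(A-B)}. \tag{3}$$

Hence $m(\cdot|A)$ is unchanged, as noted in [2], and $(A,s)$ followed by $(A,t)$ equals $(A,s+t)$. This also holds for negative weights, as long as the results are positive mass assignments.

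**(P2)** The update $(A,t)$ raises each belief and plausibility by at most $t$, and does not change those of propositions disjoint from $A$. The update $(\{i\},t)$ adds $t\delta_{\{i\}}$. An update by $\Theta$ only rescales $m$. A Bayesian $m$ remains Bayesian.

**(P3)** The denominators in (2) are positive whenever $m$ is covering, so updates extend continuously to covering mass assignments. If no proper subset of $A$ is focal, the extended conditional is $\delta_A$. We use this extension only to compute limits.

**(P4)** Let $B\neq\emptyset$, $o\notin B$ and $c\ge1$. Apply $(\{o\},T)$ and then $(B\cup\{o\},(c-1)T)$. By (3), $\mathrm{Bel}(B)$ and $\mathrm{Pl}(B)$ are multiplied by factors that tend to $c$ as $T\to\infty$. We call this *boosting $B$ by $c$ through $o$*.

## 3. Steering one node

For a positive BBA $m$, let $\mathcal R_k(m)$ be the closure of the set of BBAs obtained from $m$ by finitely many updates with $|A|\le k$. By (P3), such an update takes each covering member of $\mathcal R_k(m)$ into $\mathcal R_k(m)$. By (P2), singleton masses may be added to any member. These updates add no mass to sets with more than $k$ singletons, so the natural targets are the members of $\mathcal M_k$.

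### 3.1. Propositions with at most two singletons

For positive $m$, define

$$K(m)=\prod_{i\in\Theta}\frac{u_i}{l_i}.$$

Then $K(m)\ge1$, with equality iff $m$ is Bayesian.

**Lemma 4.** *An update by a pair leaves $K$ unchanged, and an update by a singleton does not increase it.*

**Proof.** By (P1), an update by $\{i,j\}$ preserves $u_j/l_i$ and $u_i/l_j$. An update by $\{i\}$ replaces $u_i/l_i$ by $(u_i+t)/(l_i+t)$. The remaining singletons are unaffected. □

To show that there is no other obstruction, we begin with targets on two singletons.

**Lemma 5.** *Let $n\ge3$ and let $m$ be positive. If $p,q>0$, $g\ge0$ and $(1+g/p)(1+g/q)=K(m)$, then $p\delta_{\{1\}}+q\delta_{\{2\}}+g\delta_{\{1,2\}}\in\mathcal R_2(m)$.*

**Proof.** Fix $\varepsilon>0$. For each $a\ge3$ in turn, update by $\{a,2\}$ with a weight so large that $l_a\ge u_1/\varepsilon$, and then apply $(\{a,1\},t)$. As $t\to\infty$, the new ratio $u_a/l_a$ tends to

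$$\frac{u_a}{u_a+l_1}\cdot\frac{l_a+u_1}{l_a}<1+\varepsilon .$$

We may thus arrange that $u_a/l_a<1+\varepsilon$ for all $a\ge3$.

By (2), the conditional given $\{1,2\}$ is a continuous function of $x=l_1/u_2$ and $y=u_1/l_2$. Lemma 4 gives $K(m)(1+\varepsilon)^{2-n}\le y/x\le K(m)$. Boosting $\{1\}$ or $\{2\}$ through $3$ multiplies $x$ and $y$ by any prescribed common positive factor, with arbitrarily small error. Since $\varepsilon$ is arbitrary, $(x,y)$ can be brought arbitrarily close to $(p/(q+g),(p+g)/q)$, which are the values for the target. A final update by $\{1,2\}$ with a large weight completes the proof. □

**Theorem 6.** *Let $n\ge3$, let $m$ be positive, and let $\mu\in\mathcal M_2$ be positive. Then $\mu\in\mathcal R_2(m)$ iff $K(\mu)\le K(m)$.*

**Proof.** Necessity follows from Lemma 4 and the continuity of $K$ at $\mu$. For sufficiency, Bayesian targets are approached by singleton updates with large weights. So let $1<K(\mu)\le K(m)$.

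(i) *The only focal pair of $\mu$ is $\{1,2\}$.* Put $g=\mu(\{1,2\})$ and $q=\mu(\{2\})$. Choose $0<p\le\mu(\{1\})$ with $(1+g/p)(1+g/q)=K(m)$. Apply Lemma 5 and add the missing singleton masses.

(ii) *General case.* By adding small singleton masses, and then much smaller pair masses, we may assume that all pairs are focal in $\mu$, still with $K(\mu)\le K(m)$. We remove pairs by running updates backward.

Suppose that a focal pair $e=\{i,j\}$, of mass $g$, meets another focal pair. Put $D_1=l_i+u_j$, $D_2=l_j+u_i$ and $D=\min\{D_1,D_2\}$. Both $D_1$ and $D_2$ are at least $l_i+l_j+g$, and at least one exceeds it. Hence

$$D\,\mu(e|e)=D\Big(1-\frac{l_i}{D_1}-\frac{l_j}{D_2}\Big)\ge D-l_i-l_j\ge g,$$

where the first inequality is strict if $D_1\ne D_2$ and the second is strict otherwise. Thus $t=g/\mu(e|e)<D$. By (3), the update $(e,-t)$ leaves all singleton masses positive and preserves $K$. It annuls the mass of $e$, changes that of no other pair, and is undone by $(e,t)$.

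Remove in this way first the pairs disjoint from $\{1,2\}$, and then those meeting it in one singleton. Each pair meets another focal pair when it is removed. The result lies in $\mathcal R_2(m)$ by (i), and undoing the removals gives $\mu\in\mathcal R_2(m)$. □

For $n=3$, every update that has any effect has $|A|\le2$, so Theorem 6 accounts for all sequences of updates.

### 3.2. Larger propositions

To *write a BBA $\mu$ with weight $T$* is to apply the updates $(A,T\mu(A))$ for the focal elements $A$ of $\mu$, in order of nonincreasing size.

**Lemma 7.** *Let $\nu\in\mathcal R_k(m)$ be covering and let $\mu\in\mathcal M_k$. If no focal element of $\nu$ is a proper subset of a focal element of $\mu$, then $\mu\in\mathcal R_k(m)$.*

**Proof.** Start from $\nu$ and write $\mu$ with weight $T$. When $A$ is used, none of its proper subsets is focal, so its conditional is $\delta_A$ by (P3). The result is $\nu+T\mu$. Let $T\to\infty$. □

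**Theorem 8.** *Let $3\le k\le n-1$, and let $m$ be positive and non-Bayesian.*

(i) *$\mathcal M_k\subseteq\mathcal R_k(m)$. In particular, with $k=n-1$, every BBA $\mu$ with $\mu(\Theta)=0$ can be approached.*

(ii) *If also $m\in\mathcal M_k$, then every $\mu\in\mathcal M_k$ in which all nonempty sets of size at most $k$ are focal is reached exactly by finitely many updates with $|A|\le k$.*

**Proof.** (i) We first show that $\mathcal M_2\subseteq\mathcal R_k(m)$. Let $K^*>1$ be the supremum of $K$ over the positive members of $\mathcal R_k(m)$. By Theorem 6, $\mathcal R_k(m)$ contains every positive $\mu\in\mathcal M_2$ with $K(\mu)<K^*$. It therefore suffices to prove that $K^*=\infty$.

Otherwise, being closed, $\mathcal R_k(m)$ contains $\sum_i\delta_{\{i\}}+g\delta_{\{1,4\}}$ with $(1+g)^2=K^*$. Apply $(\{1,2,3\},t)$ with $t>0$ to this assignment, and put

$$\rho=\frac{1+t/3}{1+t/(3+g)}>1 .$$

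By (3), $u_1/l_1$ is divided by $\rho$, while $u_2/l_2$ and $u_3/l_3$ are each multiplied by $\rho$. The new value of $K$ is $\rho K^*$, a contradiction.

Now suppose that $\mathcal M_j\subseteq\mathcal R_k(m)$, where $2\le j<k$. Choose sets $D,D'$ containing the singleton $n$, with $|D|=j$, $|D'|=j+1$ and $D\not\subseteq D'$. This is possible because $2\le j\le n-2$. Consider BBAs with the following focal elements:

- $\nu_1$: all sets of size $j$ containing $n$;
- $\nu_2$: all sets of size $j+1$ not containing $n$, together with $D$;
- $\nu_3$: all sets of size $j+1$ not containing $n$, together with $D'$.

All three are covering, and $\nu_1\in\mathcal M_j$. Lemma 7 leads from $\nu_1$ to $\nu_2$, from $\nu_2$ to $\nu_3$, and from $\nu_3$ to any member of $\mathcal M_{j+1}$. The claim follows by induction.

(ii) We use the backward accessibility argument of control theory [15]. List the nonempty sets of size at most $k$ as $A_1,\dots,A_q$, in order of size. For $t\in\mathbb R^q$ near $0$, let $\Phi(t)\in\mathbb R^q$ be the masses obtained by applying $(A_1,-t_1),\dots,(A_q,-t_q)$ to $\mu$. The Jacobian of $\Phi$ at $0$ has entries $-\mu(A_r|A_s)$. By Theorem 2, it is triangular with nonzero diagonal.

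Hence $\Phi((0,\varepsilon)^q)$ is open for small $\varepsilon$, and its normalizations form a nonempty relatively open subset of $\mathcal M_k$. The BBAs obtained from $m$ by updates with $|A|\le k$ lie in $\mathcal M_k$ and are dense there by (i). So one of them is a multiple of some $\Phi(t)$ with $t\in(0,\varepsilon)^q$. By (P1), the updates $(A_q,t_q),\dots,(A_1,t_1)$ take $\Phi(t)$ to $\mu$. □

Two consequences are worth noting for $n\ge4$.

(1) A Bayesian node never acquires ignorance, but any nonzero amount of ignorance in a positive BBA, however small, can be amplified until a singleton has an uncertainty interval close to $[0,1]$.

(2) If the focal elements are exactly the nonempty proper subsets of $\Theta$, every finite sequence of updates can be undone exactly by further updates.

### 3.3. Integrity and inertia

Two restrictions on the weights are proposed in [2]. An update respects the *integrity of available evidence* (IAE) if, after normalization, the new belief in $A$ does not exceed the old plausibility of $A$. *Proportional inertia* (PI) uses $\alpha=M/(M+1)$ for $M=M_0,M_0+1,\dots$, where $M_0\ge1$ counts the pieces of evidence initially available.

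**Theorem 9.** *Both parts of Theorem 8 hold if only IAE-based updates are allowed. Part (i) holds if only PI-based updates are allowed, for every $M_0$.*

**Proof.** (i) *Integrity.* Call $m$ *connected* if

$$\eta=\min_{\emptyset\ne B\subsetneq\Theta}\,[\mathrm{Pl}(B)-\mathrm{Bel}(B)]>0 .$$

Updates only add mass, so $\eta$ never decreases. By (P1), any sequence of updates of a connected $m$ can be split into steps of weight at most the initial $\eta$ without changing its result. After such a step, the new belief in any $B\neq\Theta$ is at most its old plausibility, by (P2). The total has not decreased, so this remains true after normalization.

If $m$ is not connected, choose a focal element $X$ with $|X|\ge2$ and some $i\in X$. For each $j\notin X$, apply $(\{i,j\},t)$ with $0<t\le m(X)$. This step is IAE-based, because $X$ contributes to the plausibility of $\{i,j\}$ but not to its belief. It makes $\{i,j\}$ focal, because the conditional mass of this pair is $u_i/(u_i+l_j)-l_i/(l_i+u_j)>0$. The result is connected and satisfies whichever hypotheses of Theorem 8 held for $m$.

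(ii) *Inertia.* Scale $m$ to have total $M_0$. PI-based updates then have weight $1$, so by (P1) all integer weights are available. Every weight in the proof of Lemma 5 may be taken to be an integer: it need only be large, or else asymptotically proportional to another large weight. So a fixed non-Bayesian BBA $\nu$ is a limit of PI-based sequences whose totals $W$ tend to infinity.

By Theorem 8, some finite sequence $(A_r,t_r)$, beginning with the addition of singleton masses, takes $\nu$ as close to the target as desired. By continuity, appending the updates $(A_r,\lfloor Wt_r\rfloor)$ to the PI-based sequences gives the same result in the limit. □

## 4. Steering several nodes

Consider now $N\ge2$ nodes with positive BBAs $m^1,\dots,m^N$, all of which receive the same updates. We say that they can be *steered* to $\mu^1,\dots,\mu^N$ if, for every $\varepsilon>0$, some finite sequence of updates brings each normalized $m^j$ within $\varepsilon$ of $\mu^j$.

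### 4.1. Obstructions

**Lemma 10.**

(i) *If the uncertainty intervals of two nodes intersect for every proposition, they still do so after any update.*

(ii) *An update with $|A|\le2$ does not increase $\prod_i\big(\max_j u_i^j\big/\min_j l_i^j\big)$.*

(iii) *No $n$ nodes can be steered to $\delta_{\{1\}},\dots,\delta_{\{n\}}$.*

**Proof.** (i) The hypothesis is that $\mathrm{Bel}^1\le\mathrm{Pl}^2$ and $\mathrm{Bel}^2\le\mathrm{Pl}^1$. The function $x/(x+y)$ increases in $x$ and decreases in $y$, so by (2) the conditionals satisfy the same inequalities. Hence so do the updated assignments.

(ii) Put $\underline l_i=\min_jl_i^j$ and $\bar u_i=\max_ju_i^j$. For $A=\{a,b\}$, let $f=1+t/(\underline l_a+\bar u_b)$. By the same monotonicity, every new $l_a^j$ is at least $f\underline l_a$ and every new $u_b^j$ is at most $f\bar u_b$. So $\bar u_b/\underline l_a$ does not increase, and likewise for $\bar u_a/\underline l_b$. Singleton updates are treated as in Lemma 4.

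(iii) For the normalized assignments put $\kappa=\sum_j(1-u_j^j)$, which is initially some $\kappa_0>0$. Every $A\ne\Theta$ omits a singleton, so (1) replaces $\kappa$ by at least $\alpha\kappa+1-\alpha$. Hence $\kappa\ge\min\{\kappa_0,1\}$ at all times, whereas the targets have $\kappa=0$. □

### 4.2. Interval arithmetic by updating

The *profile* $y_B$ of a nonempty proposition $B$ is the list of its $N$ uncertainty intervals, taken up to one positive factor common to all $2N$ endpoints. We write $y_i$ for $y_{\{i\}}$, and $\mathbf 1$ for the profile whose intervals are all $[1,1]$. Profiles are divided node by node, using $[a,b]/[c,d]=[a/d,b/c]$.

Let $B$ and $S$ be disjoint and nonempty, let $A=B\cup S$, and let $\emptyset\ne C\subseteq S$. Then

$$\begin{aligned}\mathrm{Pl}(B)&\le\mathrm{Bel}(C)+\mathrm{Pl}(A-C)\le\mathrm{Pl}(B)+\mathrm{Pl}(S),\\ \mathrm{Bel}(B)&\le\mathrm{Pl}(C)+\mathrm{Bel}(A-C)\le\mathrm{Bel}(B)+\mathrm{Pl}(S).\end{aligned} \tag{4}$$

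Indeed, neither middle expression counts a focal element twice. Each counts all those counted on its left, and any further element that it counts meets $S$.

**Lemma 11.** *Each of the following operations can be carried out by updates, with arbitrarily small error.*

(i) Reset: *replace $y_i$ by $\mathbf 1$, leaving the other singleton profiles unchanged.*

(ii) Divide: *for disjoint nonempty $B,S$ and a singleton $o\notin B\cup S$, replace $y_i$ by $y_i/y_B$ for all $i\in S$, leaving the singleton profiles outside $B\cup S\cup\{o\}$ unchanged.*

**Proof.** For (i), apply $(\{i\},t)$ with $t$ large.

For (ii), boost $B$ through $o$ so that $\mathrm{Pl}^j(S)\le\varepsilon\,\mathrm{Bel}^j(B)$ for all $j$, while changing $y_B$ arbitrarily little. Then update by $A=B\cup S$ with a large weight. The profile of $i\in S$ approaches the list of its conditional intervals given $A$. By (2) and (4), their endpoints are within a factor $1+\varepsilon$ of $l_i^j/\mathrm{Pl}^j(B)$ and $u_i^j/\mathrm{Bel}^j(B)$. □

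A division spoils the profiles of the singletons in $B\cup\{o\}$. Both operations are continuous in the profiles. Hence any finite program of them that resets each spoiled profile before reusing it can also be carried out with arbitrarily small error. The programs below use singletons as registers, in the spirit of [16].

### 4.3. Independent steering

**Theorem 12.** *Let $n\ge4$. Suppose that the positive BBAs $m^1,\dots,m^N$ have pairwise disjoint uncertainty intervals for some proposition $B$, or that they are Bayesian and distinct. Let $\mu^1,\dots,\mu^N$ be BBAs whose focal elements are contained in a common set $F$. The nodes can be steered to these targets in each of the following cases:*

(i) *$|F|=n-2$, and $\mu^j$ is Bayesian whenever $m^j$ is;*

(ii) *$|F|=n-1$, and every $\mu^j$ is Bayesian.*

**Proof.** The second hypothesis reduces to the first. Suppose that two Bayesian nodes agree on $l_1$ but differ on $l_i$. By (3), the update $(\{1,i\},t)$ makes them differ on $l_1$, and for small $t>0$ it preserves all existing differences between nodes. After finitely many such steps, $B=\{1\}$ serves.

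(i) Write $\Theta=F\cup\{a,o\}$. The *block* of a node is the list of its values $\mathrm{Bel}(C)$ and $\mathrm{Pl}(C)$ for $\emptyset\ne C\subseteq F$. We use the singleton $a$ as an address, which lets us fill in the blocks one node at a time.

*Step 1: separating the addresses.* Apply, with small weights, the updates in the proof of Theorem 9 that make each non-Bayesian node connected. The intervals of $B$ stay pairwise disjoint, and those of the non-Bayesian nodes now have positive length.

Replacing $B$ by its complement if necessary, assume that $|B|\le n/2\le n-2$. Reset some $y_i$ with $i\notin B$ and divide it by $y_B$. If $i\ne a$, reset $y_a$ and divide it by $y_i$. The resulting profile $y_a=I$ again has pairwise disjoint intervals, of positive length at the non-Bayesian nodes. Number the nodes so that these intervals increase.

Choose distinct $b,c\in F$ and reset their profiles. The following program acts on $(y_a,y_b,y_c)$, with $*$ denoting a spoiled profile:

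$$(I,\mathbf 1,\mathbf 1)\to(\mathbf 1,\mathbf 1/I,\mathbf 1/I)\to(I,*,\mathbf 1/I)\to(I^2,*,*). \tag{5}$$

It divides $y_b$ and $y_c$ by $y_a$ and resets $y_a$, then divides $y_a$ by $y_b$, and finally divides $y_a$ by $y_c$. The effect is to square every endpoint of $I$.

Run (5) $r$ times, with every endpoint of the outcome correct to within a factor $2$. Add the same large mass to each singleton of $F$, boost $\{a\}$ through $o$, and rescale all nodes by a common constant. With suitable weights we obtain states, indexed by $r$, in which every $\mathrm{Bel}^j(C)$ and $\mathrm{Pl}^j(C)$ with $C\subseteq F$ tends to $|C|$, and

$$1\ll l_a^1\le u_a^1\ll l_a^2\le u_a^2\ll\cdots\ll l_a^N\le u_a^N .$$

Here $x\ll y$ means that $x/y\to0$ as $r\to\infty$. Moreover, $l_a^j\ll u_a^j$ for each non-Bayesian node. Using these values, fix the levels

$$\sigma_j=\sqrt{l_a^ju_a^j}\quad(\text{node } j\text{ non-Bayesian}),\qquad \tau_j=\sqrt{u_a^jl_a^{j+1}}\quad(j<N).$$

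Omitting those not defined, we have $1\ll\sigma_1\ll\tau_1\ll\sigma_2\ll\cdots$.

*Step 2: operations on blocks.* A *sweep at level $s$ with factor $M\ge1$* consists of $(\{a\},s)$ followed by $(F\cup\{a\},(M-1)s)$. Apply (3) and (4) with $B=\{a\}$ and $S=F$. As long as the blocks are bounded in $r$, the sweep multiplies the beliefs and the plausibilities in block $j$ respectively by

$$1+\frac{(M-1)s}{s+u_a^j+O(1)}\qquad\text{and}\qquad 1+\frac{(M-1)s}{s+l_a^j+O(1)}. \tag{6}$$

It adds at most $Ms$ to $l_a^j$ and $u_a^j$. We use each level once, in increasing order, with factors independent of $r$. The additions made by earlier sweeps are then $o(s)$. So, in the limit $r\to\infty$, we have the following operations:

- A sweep at $\sigma_j$ multiplies blocks $1,\dots,j-1$ by $M$. It multiplies the plausibilities in block $j$ by $M$, and changes no other block entries.
- A sweep at $\tau_j$ multiplies blocks $1,\dots,j$ by $M$, and leaves the other blocks unchanged.

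Between sweeps we may update by subsets of $F$, with weights independent of $r$. These updates do not affect $l_a^j$ or $u_a^j$. By (2), they act on each block through a map of that block alone, which is continuous wherever its plausibilities are positive. We may therefore choose all parameters for the limiting operations, and take $r$ large afterward.

*Step 3: writing the targets.* Fix $\varepsilon>0$, and let $z^j$ be the block of $\mu^j$. We proceed in stages $j=1,\dots,N$. Let $(v,w)$ denote the beliefs and plausibilities in block $j$ at the start of stage $j$.

If node $j$ is Bayesian, write $\mu^j$ with weight $T_j$. Only singleton updates occur, so the block becomes $(v,w)+T_jz^j$.

Otherwise, first sweep at $\sigma_j$ with factor $M$, which produces $M(v/M,w)$. Then write $\mu^j$ with weight $T_j=MT$. As in Lemma 7, writing $\mu^j$ with weight $T$ on the block $(0,w)$ adds exactly $Tz^j$. By homogeneity and continuity, the new block divided by $T_j$ tends to $z^j+(0,w/T)$ as $M\to\infty$.

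In both cases we can choose the parameters so that block $j$, divided by $T_j$, is within $\varepsilon$ of $z^j$ in every entry. If $j<N$, end the stage with a sweep at $\tau_j$ with factor $L_j$.

Sweeps in earlier stages do not affect block $j$. Hence $T_1,\dots,T_N$ can be chosen successively, before any $L_j$. Now take $L_j\ge1$ with

$$\varepsilon L_jT_j\ge T_{j+1}+\dots+T_N .$$

After stage $j$, block $j$ is only multiplied by constants that are at least $1$, and raised entrywise by at most $T_i$ in each stage $i>j$. It therefore ends as a positive multiple of a vector within $2\varepsilon$ of $z^j$.

For the block $z^j$, all denominators in (2) with $A=F$ equal $1$. Hence the conditional of node $j$ given $F$ is within $O(\varepsilon)$ of $\mu^j$. Take $r$ large and finish with an update by $F$ with a large weight. This proves (i).

(ii) Write $\Theta=F\cup\{o\}$, and choose distinct $a,b,c\in F$. All divisions below use this $o$. By (i), $y_a$ can be brought arbitrarily close to a profile of $N$ distinct positive points $x=(x^1,\dots,x^N)$. Reset the other singleton profiles in $F$. In the program that follows, all profiles in use consist of points.

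Reset $y_b$, divide it by $y_a$, reset $y_a$, and divide it by $y_b$. This restores $y_a$. Including a singleton $i\in F-\{a,b\}$ in the first division divides $y_i$ by $x$. Including it in the second division instead multiplies $y_i$ by $x$. Also, an update by $\{a\}$ replaces $x$ by $x+s$, for any chosen $s>0$. So, for $0<s_1<\dots<s_q<\varepsilon$ and integers $k_1,\dots,k_q$, we can multiply $y_i$ coordinatewise by

$$\prod_{p=1}^q(x+s_p)^{k_p},$$

while changing each coordinate of $x$ by less than $\varepsilon$.

These products are dense in $(0,\infty)^N$. Indeed, the closed additive group generated by the vectors $\log(x+s)$, $0<s<\varepsilon$, contains

$$\lim_{h\downarrow0}\,\lfloor\lambda/h\rfloor\,[\log(x+s+h)-\log(x+s)]=\frac{\lambda}{x+s}$$

for every real $\lambda$. The vectors $1/(x+s)$ span $\mathbb R^N$, since the functions $s\mapsto1/(x^j+s)$ have distinct poles and are therefore linearly independent. Thus $y_i$ can be brought close to any profile of points, with an arbitrarily small change in $y_a$ and no change outside $\{a,b,i,o\}$.

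Perturbing the targets, assume that they give positive mass to every singleton of $F$, and that the vectors $w_i=(\mu^j(\{i\})/\mu^j(\{b\}))_j$ are such that $w_c$ has distinct coordinates. Bring $y_i$ close to $w_i$ for every $i\in F-\{a,b\}$. Then let $c$ play the role of $a$, and bring $y_a$ close to $w_a$. Reset $y_b$, and boost the singletons of $F$ through $o$ so as to equalize the constant factors in their profiles.

Now, for one constant $\Lambda$ and all $i\in F$, both $l_i^j$ and $u_i^j$ equal $\Lambda w_i^j$ up to an arbitrarily small relative error. Since

$$\sum_{i\in C}l_i\le\mathrm{Bel}(C)\le\mathrm{Pl}(C)\le\sum_{i\in C}u_i,$$

the conditional of node $j$ given $F$ is close to $\mu^j$. Finish with an update by $F$ with a large weight. □

By Lemma 10(iii), the number $n-1$ in Theorem 12(ii) cannot be replaced by $n$. For two nodes, the other hypotheses are sharp as well.

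**Corollary 13.** *Two nodes with positive BBAs can be steered to certainty of two different singletons iff $n\ge4$ and their uncertainty intervals are disjoint for some proposition.*

**Proof.** Sufficiency follows from Theorem 12. If the intervals intersect for every proposition, Lemma 10(i) excludes such targets. If $n\le3$, Lemma 10(ii) keeps every ratio $u_i^1/l_i^2$ bounded, which also excludes them. □

## 5. Example

Consider the battlefield example of [2], with $\Theta=\{\textit{metal},\textit{non-metal},\textit{empty}\}$. Table 1 gives the singleton intervals before and after the update by $\{\textit{metal},\textit{non-metal}\}$ with $\alpha=1/2$.

Table 1. Conservation of $K$

| Singleton | Original interval | $u_i/l_i$ | Updated interval | $u_i/l_i$ |
|---|---|---|---|---|
| *metal* | $[7/10,\ 7/10]$ | $1$ | $[133/180,\ 63/80]$ | $81/76$ |
| *non-metal* | $[1/10,\ 1/5]$ | $2$ | $[9/80,\ 19/90]$ | $152/81$ |
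| *empty* | $[1/10,\ 1/5]$ | $2$ | $[1/20,\ 1/10]$ | $2$ |

(1) In both cases $K=4$. By Lemma 4, no sequence of reports can make the plausibility of a singleton exceed four times its belief. By Theorem 6, this factor can be approached for each singleton, including *metal*, whose probability was initially known exactly.

(2) Split *metal* into two singletons of mass $0.35$ each. This adds no ignorance, and $K$ is still $4$. Yet by Theorem 9, IAE-based updates now reach exactly every BBA whose focal elements are the 14 nonempty proper subsets of the frame.

(3) The same loss of control occurs for Bayesian nodes. With singleton masses $(2,1,1,1)$ and $(1,1,1,2)$, the update $(\{1,2,3\},12)$ gives $(8,4,4,1)$ and $(5,5,5,2)$. The product in Lemma 10(ii) rises from $4$ to $5$, whereas on three singletons it can never rise.

## 6. Conclusion and future research directions

Although each update is computed from the node's own evidence, a positive initial BBA on four or more singletons constrains the eventual outcome very little. A non-Bayesian node can be brought near any target with no mass on the whole frame. Checking integrity one step at a time does not prevent this, nor does proportional inertia. Restricting reports to at most two singletons does give a lasting guarantee, both on the ignorance of one node and on the disagreement among several.

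These are worst-case results. The source must know the initial BBAs, its reports need not be jointly consistent, and we have not bounded their number. It would be useful to know what can be reached when all reports must contain the true singleton, or when some singletons initially have zero mass. Two questions about Theorem 12 also remain open: whether non-Bayesian targets can be prescribed on $n-1$ singletons, and what the exact condition on the initial BBAs is for three or more nodes.
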